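\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,fullpage}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\wh}{\widehat}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}
\title{\bf A finite-sample Wilks theorem for Bregman calibration in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cost of calibration is the divergence that must be spent to move design weights onto known totals. We show that, for two Bregman generators, this cost obeys a bound of chi-square type at every sample size and in every dimension. The multiplier is confined to values that would give no population unit a negative weight. With the empirical likelihood generator, $p$ constraints and Poisson sampling, the cost $C$ then satisfies $\E e^{sC}\le(1-s)^{-p}$ for $0\le s<1$. This holds for all populations and all inclusion probabilities, without moment, eigenvalue or growth conditions, and the exponent is at most twice the best possible. With a lower limit on the weights and an explicit constant, the bound carries over to the design-optimal contrast entropy, and no larger divergence admits it. It also extends to stratified fixed-size designs. Behind these results is a general inequality for products of concave random functions, which gives a finite-sample version of Owen's theorem for vector means. We obtain confidence regions with guaranteed coverage, error bounds that survive a data-driven choice of generator and variables, and finite-sample inference for non-probability samples under parametric selection models.
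\end{abstract}

\section{Introduction}

Survey weights are routinely adjusted so that the sample reproduces known population totals. The size of the adjustment is informative. A large adjustment casts doubt on the assumed selection mechanism, and a candidate value for an unknown total is implausible if a large adjustment is needed to reach it.

\citet{ds} measured the adjustment by a convex distance on weight ratios. \citet{kkq} replaced this distance by a Bregman divergence on the weights. They showed that the generator affects first-order efficiency and that a contrast entropy is design-optimal under Poisson sampling. They also proposed reporting the minimized divergence, which they call the \emph{calibration cost}. They gave no reference distribution for it.

To read such a number, one must know how large it can be by chance. The classical answer is a chi-square limit, as in the Wilks theorems for empirical likelihood \citep{owen,wurao,bt}. These limits need moment conditions, and their extensions to growing dimension need the number of constraints $p$ to be small relative to the sample size $n$ \citep{hmv}. Such conditions are doubtful when many rare or skewed variables are calibrated. Bounds that need neither moments nor symmetry pay a term of order $p\log n$ \citep{akj}. To our knowledge this term has been removed in two cases only: multinomial counts \citep{agrawal} and, recently, a single constraint \citep{ming}.

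In this paper we remove it for arbitrary constraints. For the empirical likelihood generator, the cost $C$ defined in Section~\ref{sec:setting} satisfies
\[
\E C\le p,\qquad
\Pp\bigl\{C>p+\sqrt{2p\log(1/\alpha)}+\log(1/\alpha)\bigr\}\le\alpha
\]
under every Poisson design and for every finite population.

The paper makes four contributions. First, we prove a moment generating function bound for the maximized product of independent concave functions with mean at most one. It contains the multinomial inequality as a special case and applies to empirical likelihood in any dimension. Second, we derive the bound for the calibration cost under Poisson and stratified rejective sampling. The contrast entropy retains the finite population correction and is the largest divergence for which such a bound can hold. Third, we obtain confidence sets with guaranteed coverage for probability and non-probability samples, including an error bound that holds for all generators at once. Fourth, we bound the error of soft calibration when $p$ may exceed $n$ and the tolerances depend on the outcome.

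Section~\ref{sec:setting} defines the cost. Section~\ref{sec:main} states the main inequalities and compares them with earlier work. Section~\ref{sec:inference} turns to inference, Section~\ref{sec:high} to high-dimensional auxiliary variables, and Section~\ref{sec:discussion} to what remains open. Proofs are collected in the Appendix.

\section{Setting and preliminaries}\label{sec:setting}

Let $U=\{1,\dots,N\}$ be a population with fixed vectors $\bx_i\in\R^p$ and total $\bT=\sum_{i\in U}\bx_i$. Under Poisson sampling, the indicators $\delta_i$ are independent with $\Pp(\delta_i=1)=\pi_i\in(0,1)$, and $S=\{i:\delta_i=1\}$. Units selected with certainty are set aside beforehand. Write $d_i=1/\pi_i$.

For a strictly convex generator $G$ with derivative $g$, let
$D_G(\omega\|d)=G(\omega)-G(d)-g(d)(\omega-d)$.
Bregman calibration minimizes $\sum_{i\in S}D_G(\omega_i\|d_i)$ subject to $\sum_{i\in S}\omega_i\bx_i=\bT$. Its dual problem is to maximize
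\begin{equation}\label{eq:dual}
\ell(\bl)=\sum_{i\in S}\psi_i(\bx_i^\top\bl)-\bT^\top\bl,
\qquad \psi_i(a)=\inf_\omega\{D_G(\omega\|d_i)+a\omega\}.
\end{equation}
A multiplier $\bl$ gives the weights $\omega_i(\bl)=\psi_i'(\bx_i^\top\bl)=g^{-1}\{g(d_i)-\bx_i^\top\bl\}$. Relative to \citet{kkq}, we reverse the sign of $\bl$ and leave the weights unnormalized. We call $\pi_i(\bl)=1/\omega_i(\bl)$ the implied inclusion probability. Table~\ref{tab:gen} lists the two generators we study. Its last column defines $\pi_i(\bl)$ for every $\bl$ and every unit, sampled or not.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
Generator & $G(\omega)$ & $\psi_i(a)$ & $\pi_i(\bl)$\\
\midrule
Empirical likelihood (EL) & $-\log\omega$ & $\log(1+d_ia)$ & $\pi_i+a$\\
Contrast entropy (CE) & $(\omega-1)\log(\omega-1)-\omega\log\omega$ & $\log\{1+d_i(e^a-1)\}$ & $1-(1-\pi_i)e^{-a}$\\
\bottomrule
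\end{tabular}
\caption{Generators, dual functions and implied probabilities, with $a=\bx_i^\top\bl$.}
\label{tab:gen}
\end{table}

Exact calibration can be infeasible, and its cost is then infinite. Some restriction on $\bl$ is therefore needed. We call $\Lambda\subset\R^p$ \emph{admissible} if it is nonrandom, closed and convex, contains $\bm0$, and
\begin{equation}\label{eq:adm}
\pi_i(\bl)\ge0\quad\text{for all } i\in U \text{ and }\bl\in\Lambda.
\end{equation}
Such a set can be built from the frame or from known ranges of the variables. For the contrast entropy we also fix $\bar\pi\in[\max_i\pi_i,1)$ and keep the sample weights at or above $1/\bar\pi$. The costs are
\begin{equation}\label{eq:cost}
C_{\rm EL}=\sup_{\bl\in\Lambda}\ell(\bl),\qquad
C_{\rm CE}=\sup\{\ell(\bl):\bl\in\Lambda,\ \pi_i(\bl)\le\bar\pi\text{ for all }i\in S\}.
\end{equation}
When the multiplier of exact calibration meets these restrictions, \eqref{eq:cost} is the minimized divergence. Otherwise it is the value of a soft calibration problem, in which the remaining imbalance is charged through the support function of the set of allowed multipliers.

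\section{Finite-sample bounds for the calibration cost}\label{sec:main}

For $r>0$ and $\alpha\in(0,1)$, let $c_r(\alpha)$ be the root $t>r$ of $t-r-r\log(t/r)=\log(1/\alpha)$. Since $e^u\ge1+u+u^2/2$ for $u\ge0$,
\[
c_r(\alpha)\le r+\sqrt{2r\log(1/\alpha)}+\log(1/\alpha).
\]
Markov's inequality with $s=1-r/t$ shows that, for $A\ge1$,
\begin{equation}\label{eq:markov}
\E e^{sC}\le A(1-s)^{-r}\ \text{ for all }s\in[0,1)
\quad\Longrightarrow\quad \Pp\{C>c_r(\alpha/A)\}\le\alpha.
\end{equation}
We therefore state our results for moment generating functions.

\subsection{A general inequality}

\begin{theorem}\label{thm:general}
Let $\Lambda\subset\R^p$ be convex and nonempty. Let $L_1,\dots,L_n:\Lambda\to[0,\infty)$ be independent random functions that are continuous and concave, with $\E L_i(\bl)\le1$ for all $i$ and $\bl$. Put $Z=\sup_{\bl\in\Lambda}\sum_{i=1}^n\log L_i(\bl)$. Then
\begin{equation}\label{eq:grid}
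\E e^{kZ/n}\le\prod_{j=n-k+1}^{n}\Bigl(1+\frac pj\Bigr),\qquad k=1,\dots,n,
\end{equation}
and $\E e^{sZ}\le(1-s)^{-p}$ for all $s\in(0,1)$.
\end{theorem}

The proof compares the integral of $\prod_iL_i$ over $\Lambda$ with the same integral for a random subsample. Their ratio has mean at most one. Concavity shows that, on average, deleting one of $j$ observations enlarges the integral by a factor of at most $1+p/j$, once each $L_i$ is normalized by its value at the maximizer. Deleting all observations gives the familiar factor $\binom{n+p}{p}$. Deleting only a fraction $s$ gives a factor that does not grow with $n$.

\begin{corollary}[Empirical likelihood]\label{cor:el}
Let $\bz_1,\dots,\bz_n$ be independent with common mean $\bm m$ and values in $\mathcal Z\subset\R^p$. Let $\Lambda=\{\bl:1+\bl^\top(\bz-\bm m)\ge0\text{ for all }\bz\in\mathcal Z\}$ and
\[
Z=\sup_{\bl\in\Lambda}\sum_{i=1}^n\log\{1+\bl^\top(\bz_i-\bm m)\}.
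\]
Then $\E e^{sZ}\le(1-s)^{-p}$ for $0\le s<1$, and $\Pp\{Z>c_p(\alpha)\}\le\alpha$.
\end{corollary}

Here $Z$ is the negative log empirical likelihood ratio of \citet{owen} whenever Owen's multiplier lies in $\Lambda$. No second moment is assumed. The corollary applies equally to unbiased estimating functions. It also covers multistage designs in which primary units are drawn with replacement and subsampled independently, with $\bz_i$ the unbiased estimator of the totals from draw $i$.

Table~\ref{tab:thr} compares thresholds. As $p\to\infty$, the ratio of $c_p(\alpha)$ to the chi-square threshold tends to $2$, which is a factor $\sqrt2$ in radius for a quadratic statistic.

\begin{table}[ht]
\centering
\begin{tabular}{lrrr}
\toprule
 & $p=3$ & $p=10$ & $p=100$\\
\midrule
Asymptotic threshold $\chi^2_{p,1-\alpha}/2$ & 3.9 & 9.2 & 62.2\\
$c_p(\alpha)$, valid for every $n$ & 9.4 & 19.9 & 126.5\\
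Regret threshold $\log\{\binom{n+p}{p}/\alpha\}$, $n=1000$ & 21.9 & 57.0 & 334.9\\
\bottomrule
\end{tabular}
\caption{Thresholds for $Z$ at $\alpha=0.05$.}
\label{tab:thr}
\end{table}

\subsection{Poisson sampling}

Theorem~\ref{thm:general} does not apply directly to \eqref{eq:dual}, because an unsampled unit contributes the convex factor $\exp(-\bx_i^\top\bl)$ to $e^{\ell(\bl)}$. We get around this by viewing the sample as the support of a vector of Poisson counts.

\begin{theorem}[Finite-sample Wilks theorem]\label{thm:poisson}
For every population, every Poisson design, every admissible $\Lambda$ and every $s\in[0,1)$,
\[
\E e^{sC_{\rm EL}}\le(1-s)^{-p},\qquad
\E e^{sC_{\rm CE}}\le(1-\bar\pi)^{-p}(1-s)^{-p}.
\]
\end{theorem}

Thus $2C_{\rm EL}$ is dominated in moment generating function by $\chi^2_{2p}$. Letting $s\downarrow0$ gives $\E C_{\rm EL}\le p$: a constraint costs at most one unit on average. A cost above $c_p(\alpha)$ rejects the stated inclusion probabilities and totals at level $\alpha$.

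The contrast entropy has $1/g'(d_i)=d_i(d_i-1)$, against $d_i^2$ for empirical likelihood. It therefore accounts for the finite population correction. The next result shows how little can be improved in Theorem~\ref{thm:poisson}.

\begin{proposition}[Sharpness]\label{prop:sharp}
\begin{enumerate}
\item[(a)] In neither bound can $(1-s)^{-p}$ be replaced by $(1-s)^{-r}$ with $r<p/2$.
\item[(b)] Let $D(\cdot,d)$ be a convex distance that exceeds $D_{\rm CE}(\omega\|d)$ at some rational $\omega>1$. Take $x_i=1$ and $\pi_i=1/d$, and let $C_D$ be the cost of exact calibration under $D$. Then there is $s<1$ for which $\E[e^{sC_D}\mathbf 1\{|S|=N/\omega\}]$ is unbounded in $N$.
\item[(c)] The dependence on $\bar\pi$ cannot be dropped. Without the restriction $\pi_i(\bl)\le\bar\pi$, there are, for every $N\ge3$, a population with $p=3$ and a Poisson design for which $\Pp(C_{\rm CE}\ge\log N)\ge1/e$.
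\end{enumerate}
\end{proposition}

Part (b) covers Deville--S\"arndal distances as well as Bregman divergences. It characterizes the contrast entropy by a tail property, separately from the variance calculation that led \citet{kkq} to it.

\subsection{Stratified fixed-size designs}

Partition $U$ into strata $U_1,\dots,U_H$, and suppose that each $n_h=\sum_{i\in U_h}\pi_i$ is an integer. Stratified rejective sampling \citep{hajek} is the Poisson design conditioned on $|S\cap U_h|=n_h$ for all $h$. We keep the working weights $d_i=1/\pi_i$. If $\pi_i$ is constant within strata, this is stratified simple random sampling without replacement, and the $d_i$ are its design weights.

\begin{theorem}\label{thm:fixed}
Let $(C,\kappa)$ be $(C_{\rm EL},1)$ or $(C_{\rm CE},(1-\bar\pi)^{-1})$. Under stratified rejective sampling, for every population, every admissible $\Lambda$ and every $s\in[0,1)$,
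\[
\E e^{sC}\le\kappa^p\,\{17(1+2p/H)\}^{H/2}\,(1-s)^{-p-H/2}.
\]
\end{theorem}

The bound involves neither the sample sizes nor the population size.

\subsection{Related work and distinctions}

\paragraph{Likelihood methods in survey sampling.}
Treating weights as unknown population frequencies goes back to \citet{hr}. The calibrated likelihood ratio intervals of \citet{wurao} and \citet{bt} are justified asymptotically, as is the theory of calibration in growing dimension of \citet{cg}. \citet{sr} use large-deviation rate functions to build intervals for a scalar mean under simple random sampling without replacement. Their finite-alphabet guarantee pays for a union bound over types. Theorems~\ref{thm:poisson} and~\ref{thm:fixed} allow unequal probabilities and arbitrary vectors, and need no such correction.

\paragraph{Finite-sample likelihood ratio bounds.}
\citet{ming} proved that
$\Pp\{\sup_{0\le\lambda\le1}\prod_i(1-\lambda+\lambda X_i)\ge e^t\}\le e^{-t}$
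for independent nonnegative $X_i$ with means at most one. This is sharper than Corollary~\ref{cor:el} when $p=1$, as is the scalar test whose validity was proved by \citet{vt}. Both results use the ordering of the real line. \citet{agrawal} proved the bound $(1-s)^{-p}$ for a multinomial sample with $p+1$ cells, by reduction to the binomial case; see also \citet{gr}. That is the case of Corollary~\ref{cor:el} in which $\mathcal Z$ is the vertex set of a simplex. Our result says that the same bound holds for every support. The multivariate self-normalized bounds of \citet{bgh} require symmetry or involve higher moments. For exp-concave losses, \citet{pz} obtain excess risk bounds without a factor $\log n$ under boundedness and Lipschitz conditions.

\paragraph{Universal portfolios and Bayes factors.}
The case $k=n$ of \eqref{eq:grid} is the consequence of the universal portfolio regret bound \citep{co}. Regret bounds of this kind give the inequalities of \citet{akj}, which hold uniformly in time; ours concern a fixed sample. Contracting the parameter set toward the maximizer is a device of \citet{bk}. The ratio of a full-sample integral to a subsample integral, averaged over subsamples, is an intrinsic Bayes factor in the sense of \citet{bp}. We combine these ideas through the leave-one-out inequality \eqref{eq:loo}, applied to subsamples whose size is proportional to $n$.

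\section{Finite-sample inference}\label{sec:inference}

We state the results for Poisson sampling. Under stratified rejective sampling only the thresholds change, according to Theorem~\ref{thm:fixed} and \eqref{eq:markov}.

\subsection{Design-based setting}

Let $\bm y_i\in\R^q$ be study variables with total $\bm\theta$, and suppose that $\bm y_i$ lies in a known set $\mathcal Y_i$. Some knowledge of this kind is needed for informative inference \citep{bs}. Choose $\Lambda\subset\R^{p+q}$ to be admissible for the vectors $(\bx_i,\bm y_i)$ whatever the values $\bm y_i\in\mathcal Y_i$. Let $C(\bm t)$ be the cost of calibrating these vectors to $(\bT,\bm t)$.

\begin{corollary}\label{cor:region}
Each of the convex sets
\[
\{\bm t:C_{\rm EL}(\bm t)\le c_{p+q}(\alpha)\},\qquad
\{\bm t:C_{\rm CE}(\bm t)\le c_{p+q}(\alpha(1-\bar\pi)^{p+q})\}
\]
contains $\bm\theta$ with probability at least $1-\alpha$.
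\end{corollary}

The sets $\mathcal Y_i$ may be unbounded. For nonnegative variables with no known upper limit, the regions give simultaneous lower confidence bounds.

An explicit bound is available for a scalar $y$. For $\bb\in\R^p$, put $e_i(\bb)=y_i-\bx_i^\top\bb$ and
\[
\wh\theta(\bb)=\bT^\top\bb+\sum_{i\in S}d_ie_i(\bb),\quad
\wh V(\bb)=\sum_{i\in S}d_i(d_i-1)e_i(\bb)^2,\quad
M(\bb)=\max_{i\in U}d_i|e_i(\bb)|.
\]
Here $\wh V$ is the usual variance estimator, and $M$ can be bounded from the known ranges.

\begin{theorem}\label{thm:uniform}
Let $\pi_+=\max_i\pi_i$ and $c=c_{p+1}\{\alpha(1-\pi_+)^{2(p+1)}\}$. With probability at least $1-\alpha$,
\begin{equation}\label{eq:uniform}
|\wh\theta(\bb)-\theta|\le\{2c\wh V(\bb)\}^{1/2}+cM(\bb)\qquad\text{for all }\bb\in\R^p.
\end{equation}
The same holds with $c=c_{p+1}(\alpha)$ if $d_i(d_i-1)$ is replaced by $d_i^2$ in $\wh V$.
\end{theorem}

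This covers every Bregman calibration estimator. Let $\wh\omega_i=g^{-1}\{g(d_i)-\bx_i^\top\wh\bl\}$ for any generator. Because $g$ is strictly increasing, $\wh\omega_i-d_i=-w_i\bx_i^\top\wh\bl$ for some $w_i>0$. Let $\wh\bb$ solve the weighted least squares equations $\sum_{i\in S}w_i\bx_ie_i(\wh\bb)=\bm0$. Then $\sum_{i\in S}(\wh\omega_i-d_i)e_i(\wh\bb)=0$, so
\begin{equation}\label{eq:identity}
\sum_{i\in S}\wh\omega_iy_i=\wh\theta(\wh\bb)+\wh\bb^\top\Bigl(\sum_{i\in S}\wh\omega_i\bx_i-\bT\Bigr).
\end{equation}
The last term vanishes under exact calibration. Hence \eqref{eq:uniform} remains valid when the generator and a subset of the calibration variables are chosen after the outcomes are seen. The price is a factor of order $\sqrt p$, as in Scheff\'e's method.

\subsection{Non-probability sampling with unknown inclusion probabilities}

Suppose that units select themselves independently with probabilities $\pi(\bz_i;\phi_0)\in(0,1)$. Here $\bz_i=(\bx_i,y_i)$ lies in a known set $\mathcal Z$, and $\phi_0$ is unknown. Let $C_{\rm EL}(t,\phi)$ be the cost of calibrating to $(\bT,t)$ from the initial weights $1/\pi(\bz_i;\phi)$, using
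\[
\Lambda_\phi=\{\bl:\pi(\bz;\phi)+\bz^\top\bl\ge0\text{ for all }\bz\in\mathcal Z\}.
\]

\begin{corollary}\label{cor:nonprob}
The set $\{t:\inf_\phi C_{\rm EL}(t,\phi)\le c_{p+1}(\alpha)\}$ contains $\theta$ with probability at least $1-\alpha$.
\end{corollary}

This is a projection in the manner of \citet{ar}. It uses only the sample, the totals $\bT$ and the set $\mathcal Z$. The selection model must be correct, but selection may depend on $y$, the probabilities need not be bounded away from zero, and $\phi_0$ need not be identified. Weak identification can make the set large but does not reduce its coverage.

\section{Extension to high-dimensional soft calibration}\label{sec:high}

For large $p$, \citet{kkq} relax exact balance. In the $\ell_\infty$ version of their method, the constraints are $|\sum_{i\in S}\omega_ix_{ij}-T_j|\le\tau_j$, with tolerances that may be guided by the outcome. They leave the error of the resulting estimator $\wh\theta_{\rm SBC}=\sum_{i\in S}\wh\omega_iy_i$ for future study.

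The weights still have the form used in \eqref{eq:identity}. Let $\wh J$ be the support of $\wh\bl$, and compute $\wh\bb$ as before from the variables in $\wh J$. Let $c^{(k)}$ be the constant of Theorem~\ref{thm:uniform} for $k$ auxiliary variables and error probability $\alpha/\{2^{k+1}\binom pk\}$.

\begin{corollary}\label{cor:soft}
With probability at least $1-\alpha$, simultaneously for all generators and tolerances for which the multiplier exists,
\[
|\wh\theta_{\rm SBC}-\theta|\le\{2c^{(|\wh J|)}\wh V(\wh\bb)\}^{1/2}+c^{(|\wh J|)}M(\wh\bb)+\sum_{j\in\wh J}\tau_j|\wh\beta_j|.
\]
\end{corollary}

If $\pi_+$ is bounded away from one, $c^{(k)}=O\{k\log(ep/k)+\log(e/\alpha)\}$. The number of candidate variables thus enters only through its logarithm, and no restricted eigenvalue condition is used. The corollary is an error bound; it does not establish an oracle limit distribution.

\section{Discussion}\label{sec:discussion}

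We have shown that the calibration cost has a reference scale that holds at every sample size and does not depend on the values of the variables. For empirical likelihood under Poisson sampling, the scale depends on the number of constraints alone. For the contrast entropy it also depends on a lower limit for the weights, and some such dependence is necessary.

Three questions remain. The best exponent in Theorem~\ref{thm:poisson} lies between $p/2$ and $p$, and we have not determined it. Our thresholds count the known totals together with the unknown ones, so the interval for a single total is wider than the asymptotic profile interval. Finally, Theorem~\ref{thm:fixed} pays for each stratum, which makes it weak for designs with many small strata.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:general} and Corollary~\ref{cor:el}}

Take the convex hulls of the first points of a countable dense subset of $\Lambda$. By continuity, the suprema over these hulls increase to $Z$. By monotone convergence we may therefore assume that $\Lambda$ is compact. The bounds increase with $p$, so we may pass to the affine hull and assume that $\Lambda$ has nonempty interior. If $\Lambda$ is a point, read $p=0$ and use unit mass for $d\bl$.

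For $A\subset[n]=\{1,\dots,n\}$, put
\[
I(A)=\int_\Lambda\prod_{i\in A}L_i(\bl)\,d\bl.
\]

\emph{Step 1: a leave-one-out inequality.} We claim that, for every $\bl^*\in\Lambda$ and every nonempty $A$,
\begin{equation}\label{eq:loo}
\sum_{i\in A}L_i(\bl^*)\,I(A\setminus\{i\})\le(|A|+p)\,I(A).
\end{equation}
For $0<\epsilon<1$, the map $\bl\mapsto(1-\epsilon)\bl+\epsilon\bl^*$ sends $\Lambda$ into itself and has Jacobian $(1-\epsilon)^p$. Since the $L_i$ are nonnegative and concave,
\[
I(A)\ge(1-\epsilon)^p\int_\Lambda\prod_{i\in A}\{(1-\epsilon)L_i(\bl)+\epsilon L_i(\bl^*)\}\,d\bl.
\]
The right side is a polynomial in $\epsilon$ that equals $I(A)$ at zero. Its derivative at zero is therefore nonpositive, which is \eqref{eq:loo}.

\emph{Step 2: random deletion.} Fix a realization with $Z>-\infty$, and let $\wh\bl$ be a maximizer for the full sample. Every $L_i(\wh\bl)$ is positive, so every $I(A)$ is positive by continuity. Let $(i_1,\dots,i_n)$ be a uniform random permutation, with expectation $\E_*$, and put $A_j=\{i_1,\dots,i_j\}$. Given $A_j$, the index $i_j$ is uniform on $A_j$. Jensen's inequality and \eqref{eq:loo} give
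\[
\E_*\log\frac{L_{i_j}(\wh\bl)\,I(A_{j-1})}{I(A_j)}\le\log\Bigl(1+\frac pj\Bigr).
\]
Also $\E_*\log L_{i_j}(\wh\bl)=Z/n$. Let $B_k$ be the right side of \eqref{eq:grid}. Summing over $j=n-k+1,\dots,n$ and applying Jensen's inequality again, we obtain
\begin{equation}\label{eq:ratio}
e^{kZ/n}\le B_k\exp\Bigl\{\E_*\log\frac{I([n])}{I(A_{n-k})}\Bigr\}
\le B_k\,\E_*\frac{I([n])}{I(A_{n-k})}.
\end{equation}
With $0/0=0$, the outer inequality also holds when $Z=-\infty$.

\emph{Step 3: expectation.} For a fixed $A$, independence and Tonelli's theorem give $\E\{I([n])\mid L_i,\,i\in A\}\le I(A)$. Hence $\E\{I([n])/I(A)\}\le1$, and \eqref{eq:grid} follows from \eqref{eq:ratio}.

By H\"older's inequality, $\log\E e^{sZ}$ is at most the piecewise linear function that equals $\log B_k$ at $s=k/n$, where $B_0=1$. On $[(k-1)/n,k/n]$, its slope is
\[
n\log\Bigl(1+\frac p{n-k+1}\Bigr)\le\frac{p}{1-(k-1)/n}\le\frac p{1-s}.
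\]
Integration gives $\log\E e^{sZ}\le-p\log(1-s)$. Corollary~\ref{cor:el} is the case $L_i(\bl)=1+\bl^\top(\bz_i-\bm m)$. \qed

\subsection{Proof of Theorem~\ref{thm:poisson}}

Intersecting $\Lambda$ with growing balls and using monotone convergence, we may assume that it is compact. Put $f(u)=1-e^{-u}$, $\mu_i=-\log(1-\pi_i)$ and $a_i=\bx_i^\top\bl$. Since $\pi_i\le\mu_i$, condition \eqref{eq:adm} implies $a_i\ge-\mu_i$ for both generators. Realize the sample as $S=\{i:K_i\ge1\}$, where the $K_i$ are independent Poisson variables with means $\mu_i$. With $0\log0=0$, define
\[
\ell_*(\bl)=\sum_{i\in U}\{K_i\log(1+a_i/\mu_i)-a_i\},\qquad Z_*=\sup_{\bl\in\Lambda}\ell_*(\bl).
\]

\begin{lemma}\label{lem:counts}
$\E e^{sZ_*}\le(1-s)^{-p}$ for $0\le s<1$.
\end{lemma}

\begin{proof}
Let $m$ be an integer that exceeds all $\mu_i$ and all values of $a_i$ on $\Lambda$. For $i\in U$ and $j\le m$, let $\xi_{ij}$ be independent Bernoulli variables with means $\mu_i/m$, and set
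\[
L_{ij}(\bl)=1+a_i(\xi_{ij}/\mu_i-1/m).
\]
These functions are independent, affine and nonnegative, with mean one, so Theorem~\ref{thm:general} applies. When $\sum_j\xi_{ij}=k_i$ for each $i$, their product is
\[
\prod_{i\in U}(1+a_i/\mu_i-a_i/m)^{k_i}(1-a_i/m)^{m-k_i}.
\]
As $m\to\infty$, this converges for each $\bl$ to $e^{\ell_*(\bl)}$ evaluated at $K=k$. The lower limit of its supremum is thus at least $e^{Z_*}$ evaluated at $K=k$. The binomial probability of $k$ converges to the Poisson probability. Fatou's lemma for the sum over $k$ completes the proof.
\end{proof}

\emph{Empirical likelihood.} We have $\E(K_i\mid S)=\delta_i\mu_i/\pi_i$. As $\mu_i/\pi_i\ge1$, Bernoulli's inequality gives $(1+a_i/\mu_i)^{\mu_i/\pi_i}\ge1+a_i/\pi_i$. Therefore $\E\{\ell_*(\bl)\mid S\}\ge\ell(\bl)$ for every $\bl\in\Lambda$, and $C_{\rm EL}\le\E(Z_*\mid S)$. Jensen's inequality and Lemma~\ref{lem:counts} prove the first bound.

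\emph{Contrast entropy.} Put $\kappa=(1-\bar\pi)^{-1}$. Fix $S$, write $C=C_{\rm CE}$, and let $\wh\bl$ attain the supremum in \eqref{eq:cost}. Put $a_i=\bx_i^\top\wh\bl$, $h_i=\mu_i+a_i$ and $\wh\pi_i=f(h_i)=\pi_i(\wh\bl)$. Since $C\ge\ell(\bm0)=0$, we have $0<\wh\pi_i\le\bar\pi$ for $i\in S$. For these units put $\wh\omega_i=1/\wh\pi_i$. The function $t\mapsto\ell(t\wh\bl)$ is maximized over $[0,1]$ at $t=1$, so its derivative there is nonnegative. Using $\psi_i(a_i)=D_G(\wh\omega_i\|d_i)+a_i\wh\omega_i$, we get
\begin{equation}\label{eq:primal}
C=\sum_{i\in S}D_G(\wh\omega_i\|d_i)+\frac{d}{dt}\ell(t\wh\bl)\Big|_{t=1}\ge\sum_{i\in S}D_G(\wh\omega_i\|d_i).
\end{equation}

Let $P$ be the law of the counts, and let $Q$ be their law with means $h_i$ in place of $\mu_i$. Then $dQ/dP=e^{\ell_*(\wh\bl)}$. The probabilities of the observed support satisfy
\begin{equation}\label{eq:lr}
\frac{Q(S)}{P(S)}=\prod_{i\in S}\frac{\wh\pi_i}{\pi_i}\prod_{i\notin S}e^{-a_i}=e^{\ell(\wh\bl)}.
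\end{equation}
Given $S$, it follows that $e^{\ell_*(\wh\bl)}=e^CR$, where $R=dQ(\cdot\mid S)/dP(\cdot\mid S)$. For $0<\sigma<1$, Jensen's inequality gives
\begin{equation}\label{eq:tilt}
\E(e^{\sigma Z_*}\mid S)\ge e^{\sigma C}\,\E_Q(R^{\sigma-1}\mid S)\ge\exp\Bigl\{\sigma C-(1-\sigma)\sum_{i\in S}J_i\Bigr\}.
\end{equation}
Here $J_i$ is the Kullback--Leibler divergence of the law of $K_i$ given $K_i\ge1$ under $Q$ from that under $P$.

To bound $J_i$, let $u_i$ be the divergence of Poisson$(h_i)$ from Poisson$(\mu_i)$, and let $b_i$ be that of Bernoulli$(\wh\pi_i)$ from Bernoulli$(\pi_i)$. The chain rule gives $u_i=b_i+\wh\pi_iJ_i$, and substitution in $D_G$ gives $b_i=\wh\pi_iD_G(\wh\omega_i\|d_i)$. Differentiation in $\mu_i$ shows that
\[
u_i=\int_{h_i}^{\mu_i}\frac{t-h_i}{t}\,dt,\qquad
b_i=\int_{h_i}^{\mu_i}\frac{f(t)-f(h_i)}{f(t)}\,dt.
\]
Between $h_i$ and $\mu_i$ we have $f(t)\le t$ and $f'(t)=1-f(t)\ge1/\kappa$. Hence $u_i\le\kappa b_i$, whichever endpoint is larger. It follows that $J_i\le(\kappa-1)D_G(\wh\omega_i\|d_i)$.

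By \eqref{eq:primal}, the exponent in \eqref{eq:tilt} is at least $\{1-\kappa(1-\sigma)\}C$. Choose $1-\sigma=(1-s)/\kappa$, so that $e^{sC}\le\E(e^{\sigma Z_*}\mid S)$. Lemma~\ref{lem:counts} now gives $\E e^{sC}\le\kappa^p(1-s)^{-p}$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Write ${\rm kl}$ for the Bernoulli divergence, and take the largest admissible $\Lambda$ in (a) and (c).

(a) Take $p$ groups of $N_0$ units, let $\bx_i$ be the vector of group indicators, and let $\pi_i=\pi<\bar\pi$. Let $m_j$ be the sample count in group $j$. As $N_0\to\infty$, the exact multiplier meets the restrictions with probability tending to one. On that event,
\[
C_{\rm CE}=\sum_jN_0\,{\rm kl}(m_j/N_0,\pi),\qquad
C_{\rm EL}=\sum_j\Bigl\{N_0\pi-m_j+m_j\log\frac{m_j}{N_0\pi}\Bigr\}.
\]
By the central limit theorem and a second-order expansion, these converge in law to $\chi_p^2/2$ and $(1-\pi)\chi_p^2/2$. By Fatou's lemma, their moment generating functions have lower limits at least $(1-s)^{-p/2}$ and $\{1-(1-\pi)s\}^{-p/2}$. Let $s\uparrow1$ in the first case and $\pi\downarrow0$ in the second.

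(b) Let $N\to\infty$ with $n=N/\omega$ an integer. On $|S|=n$, convexity gives $C_D=nD(\omega,d)$. The standard lower bound for a binomial probability gives
\[
\Pp(|S|=n)\ge(N+1)^{-1}e^{-N{\rm kl}(n/N,1/d)}=(N+1)^{-1}e^{-nD_{\rm CE}(\omega\|d)}.
\]
Choose $s<1$ with $sD(\omega,d)>D_{\rm CE}(\omega\|d)$.

(c) Take distinct angles $\varphi_1,\dots,\varphi_N$ on the circle, $\bx_i=(1,\cos\varphi_i,\sin\varphi_i)^\top$ and $\pi_i=1-1/N$. With probability $(1-1/N)^{N-1}\ge1/e$, exactly one unit is missed; call it $j$. For each $t>0$, there is an admissible $\bl$ with $\mu_i+\bx_i^\top\bl=t\{1-\cos(\varphi_i-\varphi_j)\}$ for all $i$. The identity \eqref{eq:lr} holds for this multiplier too. As $t\to\infty$ we have $Q(S)\to1$, while $P(S)\le1/N$. Hence $C_{\rm CE}\ge\log N$. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

Define $\eta,\sigma\in(0,1)$ by
\[
\eta=(1-s)\frac{H}{2p+H},\qquad 1-\sigma=(1-s)\frac{2p}{2p+H}.
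\]
Then $\sigma(1-\eta)\ge\sigma-\eta=s$. Independently of $S$, form $B\subset U$ by dropping each unit independently with probability $\eta$. Let $C_B$ be the cost for the population $B$, its total $\sum_{i\in B}\bx_i$ and the sample $S\cap B$, with the same $\Lambda$.

We have $\ell(\bl)=\sum_{i\in S}\psi_i(a_i)-\sum_{i\in U}a_i$, a sum of contributions from single units. Every multiplier allowed for $C$ is allowed for $C_B$. Hence $\E_BC_B\ge(1-\eta)C$. Since $C\ge0$, Jensen's inequality gives
\begin{equation}\label{eq:sub}
e^{sC}\le\E_Be^{\sigma C_B}.
\end{equation}

Let $P_0$ be the Poisson design. For fixed $B$, the density of $S\cap B$ under the rejective design, relative to its law under $P_0$, is at most $\prod_hR_h(B)$, where
\[
R_h(B)=\frac{\max_kP_0\{|S\cap(U_h\setminus B)|=k\}}{P_0(|S\cap U_h|=n_h)}.
\]
The cost $C_B$ depends on $S$ only through $S\cap B$, and the $R_h(B)$ are independent across strata. Theorem~\ref{thm:poisson} and \eqref{eq:sub} therefore give
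\begin{equation}\label{eq:rej}
\E e^{sC}\le\kappa^p(1-\sigma)^{-p}\prod_{h=1}^H\E_BR_h(B).
\end{equation}

Put $v_h=\sum_{i\in U_h}\pi_i(1-\pi_i)$. A sum of independent Bernoulli variables with integer mean has its mode at the mean \citep{darroch}. So the denominator $\rho$ of $R_h$ is the largest atom of $|S\cap U_h|$. Adding an independent uniform variable on $(-1/2,1/2)$ produces a density bounded by $\rho$, with variance $v_h+1/12$. A density bounded by $\rho$ has variance at least $1/(12\rho^2)$. Hence $\rho\ge(1+12v_h)^{-1/2}$.

The characteristic function $\chi_i$ of $\delta_i$ under $P_0$ satisfies $1-|\chi_i(t)|\ge\pi_i(1-\pi_i)(1-\cos t)$. By Fourier inversion, the mean of the numerator of $R_h(B)$ is at most
\[
\frac1{2\pi}\int_{-\pi}^{\pi}\prod_{i\in U_h}\{1-\eta(1-|\chi_i(t)|)\}\,dt
\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2\eta v_ht^2/\pi^2}\,dt
\le\min\Bigl\{1,\sqrt{\frac{\pi}{8\eta v_h}}\Bigr\}.
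\]
Consequently $\{\E_BR_h(B)\}^2\le1+3\pi/(2\eta)\le6/\eta$. Substitute this in \eqref{eq:rej}, and use $\{1+H/(2p)\}^p\le e^{H/2}$ and $6e<17$. \qed

\subsection{Proofs for Sections~\ref{sec:inference} and~\ref{sec:high}}

Corollaries~\ref{cor:region} and~\ref{cor:nonprob} follow from Theorem~\ref{thm:poisson} and \eqref{eq:markov}, applied at the true totals and the true inclusion probabilities. The function $C(\bm t)$ is convex because it is a supremum of affine functions of $\bm t$.

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $\bz_i=(\bx_i^\top,y_i)^\top$ and $\Lambda=\{\bl:|\bz_i^\top\bl|\le\pi_i\text{ for all }i\in U\}$. This set is admissible for both generators. For the contrast entropy and $\bl\in\Lambda$,
\[
1-\pi_i(\bl)\ge(1-\pi_+)e^{-\pi_+}\ge(1-\pi_+)^2.
\]
The restriction with $1-\bar\pi=(1-\pi_+)^2$ thus holds throughout $\Lambda$. By Theorem~\ref{thm:poisson}, $\sup_\Lambda\ell\le c$ with probability at least $1-\alpha$.

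For $|a|<\pi_i$, put $\omega(a)=\psi_i'(a)=1/f(\mu_i+a)$, so that $\omega'=-\omega(\omega-1)$. Since $f'\le1$ on $[0,\infty)$, we have $\omega(a)\le d_i/(1-d_i|a|)$. Integrating $\{\log(\omega-1)\}'=-\omega$ then gives $\omega(a)-1\le(d_i-1)/(1-d_i|a|)$. Hence $-\psi_i''(a)\le d_i(d_i-1)/(1-d_i|a|)^2$. Integrating twice,
\[
\psi_i(a)\ge d_ia-d_i(d_i-1)\sum_{k\ge2}\frac{d_i^{k-2}|a|^k}{k}
\ge d_ia-\frac{d_i(d_i-1)a^2}{2(1-d_i|a|)}.
\]
Fix $\bb$ and $r>0$. Take $\bl=\pm\gamma(-\bb^\top,1)^\top$ with $1/\gamma=M(\bb)+r$; both points lie in $\Lambda$. The inequalities $\ell(\bl)\le c$ give
\[
|\wh\theta(\bb)-\theta|\le\frac c\gamma+\frac{\gamma\wh V(\bb)}{2\{1-\gamma M(\bb)\}}
=cM(\bb)+cr+\frac{\wh V(\bb)}{2r}.
\]
The infimum over $r$ is the right side of \eqref{eq:uniform}. For empirical likelihood, $-\psi_i''(a)\le d_i^2/(1-d_i|a|)^2$, and the same argument applies.
\end{proof}

For Corollary~\ref{cor:soft}, apply Theorem~\ref{thm:uniform} to each subset $J$ of the auxiliary variables with error probability $\alpha/\{2^{|J|+1}\binom p{|J|}\}$. These probabilities sum to less than $\alpha$. On the event that all the bounds hold, use \eqref{eq:identity} with the variables in $\wh J$. Its last term is at most $\sum_{j\in\wh J}\tau_j|\wh\beta_j|$ in absolute value. \qed

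\end{document}
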